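\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Ra}{R_{S_1}}
\newcommand{\Rj}{R_{S_1,S_2}}
\newcommand{\Elb}{E_{\mathrm{lb}}}
\newcommand{\Eub}{E_{\mathrm{ub}}}
\newcommand{\Dth}{D_{\mathrm{th}}}

\title{The Energy-Distortion Tradeoff for Correlated Sources over the
Symmetric Gaussian Broadcast Channel with Feedback, to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two correlated Gaussian sources are to be sent, one to each receiver, over a
Gaussian broadcast channel with noiseless feedback from both receivers and
unlimited bandwidth. We consider the symmetric model, with source variance
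$\sigma_s^2$, noise variance $\sigma_z^2$, a common distortion target $D$, and
source and noise correlations $\rho_s,\rho_z\in(-1,1)$. The bounds of Murin,
Kaspi, Dabora and G\"und\"uz on the minimum energy $E(D)$ are separated by a gap
that diverges as $D\to0$. We determine $E(D)$ to within $\sigma_z^2\log(4/3)$,
and also to within $0.82$~dB, for all values of the parameters. In particular,
$E(D)=\frac{3+\rho_z}{2}\sigma_z^2\log(\sigma_s^2/D)+O(1)$, and the $O(1)$ term
is zero for independent sources. Our upper bound is exactly the least energy
attainable by separate source and channel coding. We then show that a nonlinear
hybrid scheme needs strictly less energy than every separation-based scheme when
$(1+\rho_z)(1+|\rho_s|)>2$ and $D<\sigma_s^2(1-|\rho_s|)(2+|\rho_s|)/2$. The
exact value of $E(D)$ for correlated sources remains open.
\end{abstract}

\section{Introduction}

The \emph{energy-distortion tradeoff} (EDT) of a communication system is the
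least energy per source sample that meets a distortion target when channel uses
are free \cite{Jain}. This paper concerns the EDT $E(D)$ of a bivariate Gaussian
source over the symmetric two-user Gaussian broadcast channel with noiseless
feedback (GBCF), where each receiver wants one source component.

The problem was posed by Murin, Kaspi, Dabora and G\"und\"uz \cite{MKDG16}, see
also \cite{MKDG17}. They proved a cut-set lower bound and analyzed three schemes.
Two use separate source and channel coding (SSCC): one sends a joint description
of both sources as a common message, and the other sends two private descriptions
with the linear code of \cite{AMF}. The third is a joint source-channel coding
(JSCC) version of the Ozarow--Leung (OL) scheme \cite{OL}. As $D\to0$, all three
need energy $2\sigma_z^2\log(1/D)+O(1)$, whereas the lower bound is
$\max\{1,1+\rho_z\}\sigma_z^2\log(1/D)+O(1)$. These results leave even the
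leading term of $E(D)$ undetermined, by a factor of two when $\rho_z\le0$. We know
of no published improvement of them.

Most other work on the GBCF treats independent messages. An outer bound was
obtained in \cite{OL} by giving both outputs to one receiver and applying the
converse of \cite{ElGamal}, and the high-power sum capacity was found in
\cite{GLSW}. Without feedback, broadcasting correlated Gaussian sources was
studied in \cite{BLT}. It was solved for matched bandwidth in \cite{TDS} by hybrid
coding, and SSCC was shown to be approximately optimal in \cite{GT}.

{\bf\slshape Main Contributions:} For the symmetric model we prove the following.
\begin{itemize}
\item A lower bound on $E(D)$ that strictly exceeds the bound of \cite{MKDG16}
for every $D<\sigma_s^2$ (Theorem~\ref{thm:lb}).
\item The exact minimum energy of SSCC, with arbitrary feedback channel codes, for
every source and noise correlation (Theorem~\ref{thm:sep}). It is never larger
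than the three upper bounds of \cite{MKDG16}, and it has a smaller leading term.
\item These two bounds differ by at most $\sigma_z^2\log(4/3)<0.29\,\sigma_z^2$,
and by at most a factor $(1+\sqrt2)/2$ (Theorem~\ref{thm:gap}). They coincide for
independent sources.
\item SSCC is strictly suboptimal if $(1+\rho_z)(1+|\rho_s|)>2$ and $D$ is below
an explicit threshold (Theorem~\ref{thm:jscc}). There, combining the capacity
region of the GBCF with optimal source coding does not yield $E(D)$. The better
scheme sends a quadratic function of the sources uncoded, and then adapts its
quantizer to the noise learned through feedback.
\end{itemize}

Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:bounds} contains
the bounds and their proofs. Section~\ref{sec:num} evaluates them, and
Section~\ref{sec:concl} concludes.

{\bf\slshape Notation:} Logarithms are natural and rates are in nats. We write
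$S_i^m$ for $(S_{i,1},\dots,S_{i,m})$, and $x^+=\max\{x,0\}$. Boldface denotes a
pair, as in $\Yv_k=(Y_{1,k},Y_{2,k})$.

\section{Problem Definition}\label{sec:def}

The model is that of \cite{MKDG16}. The source pairs $(S_{1,j},S_{2,j})$,
$1\le j\le m$, are i.i.d.\ centered Gaussian, with variances $\sigma_s^2$ and
correlation $\rho_s\in(-1,1)$. Receiver Rx$_i$ observes
\begin{equation}
Y_{i,k}=X_k+Z_{i,k},\qquad i=1,2,\quad 1\le k\le n .
\end{equation}
The noise pairs are i.i.d.\ centered Gaussian, independent of the sources, with
variances $\sigma_z^2$ and correlation $\rho_z\in(-1,1)$. The input $X_k$ is a
function of $(S_1^m,S_2^m,\Yv^{k-1})$, and the estimate $\hat S_i^m$ is a function
of $Y_i^n$. A $(D,E,m,n)$ code satisfies
\begin{equation}
\E\|S_i^m-\hat S_i^m\|^2\le mD,\ \ i=1,2,\qquad \sum_{k=1}^n\E X_k^2\le mE .
\end{equation}
For $0<D\le\sigma_s^2$, the EDT $E(D)$ is the least $E$ such that a
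$(D+\epsilon,E+\epsilon,m,n)$ code exists for every $\epsilon>0$. By time sharing,
$E(\cdot)$ is convex.

\emph{From now on $\sigma_s^2=\sigma_z^2=1$.} For general variances, replace $D$
by $D/\sigma_s^2$ and multiply energies by $\sigma_z^2$. Changing the sign of
$S_2$ does not affect $E(D)$, so we take the source correlation to be
$\rho\triangleq|\rho_s|$. Put
\[
\beta\triangleq\frac{1+\rho_z}{2},\quad
\bar Z_k\triangleq\frac{Z_{1,k}+Z_{2,k}}2,\quad
N_k\triangleq\frac{Z_{1,k}-Z_{2,k}}2 .
\]
Then $\bar Z_k$ and $N_k$ are independent, with variances $\beta$ and $1-\beta$.
With $\bar Y_k\triangleq X_k+\bar Z_k$, the two outputs are $\bar Y_k\pm N_k$.

An \emph{SSCC scheme} has two parts, both considered as $m\to\infty$. A
Gray--Wyner source code \cite{GW} maps the sources to indices $W_0,W_1,W_2$ of
rates $R_0,R_1,R_2$, such that $(W_0,W_i)$ describes $S_i^m$ with distortion
$D+o(1)$. A feedback channel code then delivers $(W_0,W_i)$ to Rx$_i$, with error
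probability $o(1)$ and expected energy at most $m(E+o(1))$, uniformly over the
values of the indices.

\section{Bounds on $E(D)$}\label{sec:bounds}

\subsection{Lower Bound on $E(D)$}

The rate-distortion function of one source, and that of the pair with distortion
$D$ on each component \cite{LT}, are
\begin{align}
\Ra(D)&=\tfrac12\log\tfrac1D,\\
\Rj(D)&=\begin{cases}
\frac12\log\frac{1+\rho}{2D-1+\rho}, & D>1-\rho,\\[2pt]
\frac12\log\frac{1-\rho^2}{D^2}, & D\le1-\rho .
\end{cases}
\end{align}
With $r_D\triangleq\big(1-\frac{1-\rho}{D}\big)^+$, both cases read
\begin{equation}\label{eq:rD}
2\Rj(D)-2\Ra(D)=\log\frac{1-\rho^2}{D(1-r_D^2)} .
\end{equation}

\begin{theorem}\label{thm:lb}
For $0<D\le1$ we have $E(D)\ge\Elb(D)$, where
\begin{equation}
\Elb(D)\triangleq(1-\rho_z)\Ra(D)+(1+\rho_z)\Rj(D).
\end{equation}
\end{theorem}

The proof uses the following energy form of the outer bound of
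\cite{OL,ElGamal}. As in the converses without feedback \cite{BLT,GT}, it is
applied with one source revealed to the other receiver.

\begin{lemma}\label{lem:OL}
Let $(A_1,A_2)$ be independent of the noise, and let $X_k$ be a function of
$(A_1,A_2,\Yv^{k-1})$. Then
\[
\sum_{k=1}^n\E X_k^2\ge2I(A_1;Y_1^n)+2\beta I(A_2;\Yv^n|A_1),
\]
and likewise with the indices $1$ and $2$ exchanged.
\end{lemma}

\begin{IEEEproof}
Let $P_k=\E X_k^2$ and $F_k=(A_1,\Yv^{k-1})$. Define $s_k\in[0,P_k]$ by
$h(\bar Y_k|F_k)=\frac12\log2\pi e(\beta+s_k)$. Since $N_k$ is independent of
$(A_2,F_k,\bar Y_k)$,
\[
2\beta I(A_2;\Yv_k|F_k)=\beta\log(1+s_k/\beta)\le s_k .
\]
The conditional entropy power inequality, applied to $Y_{1,k}=\bar Y_k+N_k$, gives
$h(Y_{1,k}|F_k)\ge\frac12\log2\pi e(1+s_k)$. Hence
\begin{align*}
2I(A_1;Y_{1,k}|Y_1^{k-1})&\le2h(Y_{1,k})-2h(Y_{1,k}|F_k)\\
&\le\log\frac{1+P_k}{1+s_k}\le P_k-s_k .
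\end{align*}
Add the two bounds and sum over $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lb}]
As $\Elb$ is continuous, it suffices to consider a $(D,E,m,n)$ code. Average the
two forms of Lemma~\ref{lem:OL} with $A_i=S_i^m$, and use
$I(S_i^m;Y_i^n)\ge m\Ra(D)$. This gives
\begin{equation}\label{eq:avg}
mE\ge2m\Ra(D)+\beta J,
\end{equation}
where $J=I(S_2^m;\Yv^n|S_1^m)+I(S_1^m;\Yv^n|S_2^m)$.

Let $e_i=S_i^m-\E[S_i^m|\Yv^n]$. Then $\E\|e_i\|^2\le mD$. Also
$\E\|e_1-e_2\|^2\le2m(1-\rho)$, because $e_1-e_2$ is the error of the best
estimate of $S_1^m-S_2^m$. For $r=r_D$,
\begin{align*}
&\E\|e_2-re_1\|^2+\E\|e_1-re_2\|^2\\
&\quad=(1-r)^2\big(\E\|e_1\|^2+\E\|e_2\|^2\big)+2r\,\E\|e_1-e_2\|^2\\
&\quad\le2m\big[(1-r)^2D+2r(1-\rho)\big]=2mD(1-r^2).
\end{align*}
Given $(S_1^m,\Yv^n)$, the vector $S_2^m$ is a translate of $e_2-re_1$, and
symmetrically for $S_1^m$. The Gaussian maximum entropy bound and the concavity of
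the logarithm therefore give
\[
h(S_2^m|S_1^m,\Yv^n)+h(S_1^m|S_2^m,\Yv^n)\le m\log2\pi eD(1-r^2).
\]
Since $h(S_2^m|S_1^m)=h(S_1^m|S_2^m)=\frac m2\log2\pi e(1-\rho^2)$,
\eqref{eq:rD} yields $J\ge2m(\Rj(D)-\Ra(D))$. Substitute this in \eqref{eq:avg}.
\end{IEEEproof}

\begin{remark}
The bound of \cite[Thm.~1]{MKDG16} is $\max\{2\Ra(D),(1+\rho_z)\Rj(D)\}$. For
$D<1$ we have $\Rj(D)>\Ra(D)>0$, so $\Elb(D)$ is strictly larger than both terms.
\end{remark}

\subsection{An Upper Bound on $E(D)$ via SSCC}

Define $\Dth\triangleq\min\big\{1,\frac{(1-\rho)(1+\beta)}{2\beta}\big\}$ and
\begin{equation}
\Eub(D)\triangleq\begin{cases}
2\Rj(D), & D\ge\Dth,\\
2\Rj(\Dth)+(1+\beta)\log\frac{\Dth}{D}, & D<\Dth .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:sep}
For $0<D\le1$, the least energy per source pair attainable by SSCC is $\Eub(D)$.
In particular, $E(D)\le\Eub(D)$.
\end{theorem}

We first describe the two components of the scheme.

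\subsubsection{The Channel Code}
The code has two phases. The first runs the Schalkwijk--Kailath recursion
\cite{SK} on the average output $\bar Y$, with the difference of the private
messages as its target. Afterwards both receivers lack nearly the same number, and
the second phase broadcasts it. The idea of serving both receivers with one
feedback-dependent common message goes back to \cite{Dueck}, see also \cite{SW}.

\begin{lemma}\label{lem:code}
Let $M_0,M$ be positive integers and $t>0$. There is a feedback code for a common
message with $M_0$ values and two private messages with $M$ values each, such that
for every message triple the error probability is at most $3e^{-t^2/8}$ and the
expected energy is at most
\[
\big(\sqrt{2\log(2M_0M)}+t\big)^2+2\beta\log(4M)+t^2 .
\]
\end{lemma}

\begin{IEEEproof}
Denote the messages by $w_0$ and $w_1,w_2\in\{0,\dots,M-1\}$.

\emph{Phase 1.} Let $L=4Me^{t^2/16}$. For a length $n$, define $p>0$ by
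$(1+p)^n=L^2$. Set $g_k=\sqrt{\beta p(1+p)^{k-1}}$ and $h_k=p/((1+p)g_k)$.
Starting from $\varepsilon_0=(w_1-w_2)/M$, the encoder sends and updates
\[
X_k=g_k\varepsilon_{k-1},\qquad
\varepsilon_k=\varepsilon_{k-1}-h_k\bar Y_k
=\frac{\varepsilon_{k-1}}{1+p}-h_k\bar Z_k .
\]
Since $|\varepsilon_0|\le1$ and $\beta h_k^2=p(1+p)^{-k-1}$, induction gives
$\E\varepsilon_k^2\le(1+p)^{-k}$. The energy is thus at most $\beta np$, which
tends to $2\beta\log L$ as $n\to\infty$. Fix $n$ so that
$\beta np\le2\beta\log(4M)+t^2$. By Chebyshev's inequality,
$|M\varepsilon_n|<1/4$ except with probability $16M^2/L^2=e^{-t^2/8}$.

Both Rx$_i$ and the encoder know $T_i=\frac M2\sum_kh_kY_{i,k}$, and
\begin{equation}\label{eq:align}
(w_1-T_1)-(w_2+T_2)=M\varepsilon_n .
\end{equation}

\emph{Phase 2.} Let $C$ be the integer nearest to $2(w_1-T_1)$, reduced modulo
$2M$. The pair $(w_0,C)$ selects one of $K=2M_0M$ further channel uses. The
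encoder sends $\sqrt{2\log K}+t$ in that use and zero in the others, and each
receiver picks its largest output. With $Q$ the Gaussian tail function, each
receiver errs with probability at most
\[
Q(t/2)+KQ\big(\sqrt{2\log K}+t/2\big)\le e^{-t^2/8}.
\]
Modulo $M$, the number $C/2+T_1$ is within $1/4$ of $w_1$. By \eqref{eq:align},
$C/2-T_2$ is within $1/4+|M\varepsilon_n|$ of $w_2$. Outside the three error
events, rounding recovers both private messages.
\end{IEEEproof}

With $t=m^{1/4}$, Lemma~\ref{lem:code} delivers a common rate $R_0$ and two
private rates $R$ at an energy per sample that tends to
\begin{equation}\label{eq:price}
2R_0+2(1+\beta)R .
\end{equation}

\subsubsection{Private Refinement}
The next lemma lowers the distortion of any given code.

\begin{lemma}\label{lem:refine}
If $0<D\le v\le1$, then $E(D)\le E(v)+(1+\beta)\log(v/D)$.
\end{lemma}

\begin{IEEEproof}
Take a code with distortion $v+\epsilon$ and energy $E(v)+\epsilon$, and use it on
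many independent blocks, with $m$ samples in total. Through feedback, the encoder
knows both error vectors $e_i=S_i^m-\hat S_i^m$. By the law of large numbers, with
probability $1-o(1)$ both lie in the ball of radius $\sqrt{m(v+2\epsilon)}$. This
ball can be covered by
\[
M=\exp\big(\tfrac m2\log\tfrac{v+2\epsilon}{D}+o(m)\big)
\]
balls of radius $\sqrt{mD}$ with centers inside it \cite{Rogers}. Using
Lemma~\ref{lem:code}, the encoder sends Rx$_i$ the index of the center nearest to
$e_i$, and Rx$_i$ adds that center to its estimate.

The squared error is at most $mD$ with probability $1-o(1)$. It is always at most
$2\|e_i\|^2+2m(v+2\epsilon)$, and $\|e_i\|^2/m$ converges in $L^1$. Hence the
distortion is at most $D+o(1)$. Now apply \eqref{eq:price} and let $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sep}]
For $v\in[D,1]$ put $\Lambda(v)=2\Rj(v)+(1+\beta)\log(v/D)$. Its derivative
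\[
\Lambda'(v)=\frac{1+\beta}{v}-\frac{2}{\max\{v,2v-1+\rho\}}
\]
is negative for $v<(1-\rho)(1+\beta)/(2\beta)$ and positive for larger $v$.
Therefore
\begin{equation}\label{eq:min}
\Eub(D)=\min_{D\le v\le1}\Lambda(v).
\end{equation}

\emph{Achievability.} Let $W_0$ be the index of a joint rate-distortion code for
the pair, with rate $\Rj(v)+o(1)$, distortion $v$, and codewords of norm
$O(\sqrt m)$. Let $W_1,W_2$ describe the two error vectors of this source code, as
in the proof of Lemma~\ref{lem:refine}, at rate $\frac12\log(v/D)+o(1)$ each. All
three indices depend only on the sources. By \eqref{eq:price}, they are delivered
with energy $\Lambda(v)+o(1)$.

\emph{Converse.} Feed the channel code of an SSCC scheme with independent uniform
messages. Lemma~\ref{lem:OL} with $A_1=(W_0,W_1)$ and $A_2=W_2$, together with
Fano's inequality, gives $E\ge2(R_0+R_1)+2\beta R_2$. Averaging this with the
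symmetric bound gives
\[
E\ge2R_0+(1+\beta)(R_1+R_2).
\]
Sula and Gastpar \cite[Thm.~1]{SG}, evaluating the region of \cite[Thm.~8]{GW},
showed that every Gray--Wyner rate triple with distortion $D$ on both components
satisfies $R_0\ge\Rj(v)$, where $v=\min\{1,De^{R_1+R_2}\}$. Since
$R_1+R_2\ge\log(v/D)$, we get $E\ge\Lambda(v)\ge\Eub(D)$.
\end{IEEEproof}

\begin{remark}\label{rem:old}
The smallest of the three upper bounds of \cite{MKDG16} is $2\Rj(D)$. Indeed, all
three vanish at $D=1$ and have derivative $-2/\max\{D,q\}$. Here $q=2D-1+\rho$ for
the bound $2\Rj(D)$, $q=2D-1+\rho-(1-\rho_z)(1-D)$ for the OL scheme, and $q=D$ for
the scheme with two private descriptions. By \eqref{eq:min},
$\Eub(D)\le2\Rj(D)$, strictly if $D<\Dth$, and the difference diverges as $D\to0$.
\end{remark}

We can now bound the distance between the two bounds.

\begin{theorem}\label{thm:gap}
Let $g(\beta)=(1+\beta)\log(1+\beta)-\beta\log(4\beta)$. For all
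$\rho_s,\rho_z\in(-1,1)$ and $0<D\le1$,
\begin{align}
\Eub(D)-\Elb(D)&\le\min\Big\{g(\beta),\,\beta\log\tfrac1{1-\rho^2}\Big\}
\le\log\tfrac43,\label{eq:add}\\
\Eub(D)&\le\frac{1+\beta}{1+\beta^2}\Elb(D)\le\frac{1+\sqrt2}{2}\Elb(D).
\label{eq:mult}
\end{align}
If $\rho_s=0$, then $E(D)=\frac{3+\rho_z}{2}\log\frac1D$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:rD},
\begin{equation}\label{eq:lb2}
\Elb(D)=(1+\beta)\log\frac1D+\beta\log\frac{1-\rho^2}{1-r_D^2}.
\end{equation}
Let $\Delta=\Eub-\Elb$. Taking $v=1$ in \eqref{eq:min} gives
$\Delta(D)\le-\beta\log(1-\rho^2)$. This also proves the claim for $\rho_s=0$.

For $D\ge\Dth$ we have $\Delta(D)=2(1-\beta)(\Rj(D)-\Ra(D))$. For $D\le\Dth$,
$\Delta(D)$ is a constant plus $\beta\log(1-r_D^2)$. Both expressions are
nonincreasing in $D$, so $\Delta$ is largest on $D\le1-\rho$, where $r_D=0$.

Put $\rho^*=(1-\beta)/(1+\beta)$. If $\rho\ge\rho^*$, then
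$2\Rj(\Dth)=\log\frac{\beta(1+\rho)}{1-\rho}$, and the largest value of $\Delta$ is
\[
g(\beta)+(1-\beta)\log\tfrac{1+\rho}{2}\le g(\beta).
\]
If $\rho\le\rho^*$, then $\Dth=1$ and the largest value is $-\beta\log(1-\rho^2)$.
This is at most its value at $\rho^*$, hence at most $g(\beta)$. Since
$g'(\beta)=\log\frac{1+\beta}{4\beta}$, the maximum of $g$ is $g(1/3)=\log(4/3)$.
This proves \eqref{eq:add}.

Taking $v=1$ and $v=D$ in \eqref{eq:min} gives $2\Ra\ge\Eub/(1+\beta)$ and
$2\Rj\ge\Eub$. Hence
\[
\Elb\ge\Big(\frac{1-\beta}{1+\beta}+\beta\Big)\Eub=\frac{1+\beta^2}{1+\beta}\Eub .
\]
The ratio $(1+\beta)/(1+\beta^2)$ is largest at $\beta=\sqrt2-1$, which gives
\eqref{eq:mult}.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:refine}, $E(D)-\frac{3+\rho_z}{2}\log\frac1D$ is nondecreasing
in $D$. By \eqref{eq:lb2} it is bounded below, so it has a finite limit as $D\to0$
for every $\rho_s$. Also, $g(\beta)\to0$ as $\rho_z\to\pm1$, so in both limits the
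bounds meet uniformly in $D$ and $\rho_s$.
\end{remark}

\begin{remark}
The OL scheme has the practical merit of working with $m=1$. The optimal leading
term can also be reached with $m=1$. Let $\ell=\log(1/D)$. Quantize each source on
$[-\ell,\ell]$ with step $\sqrt D$, and send the indices by Lemma~\ref{lem:code}
with $t=\ell^{1/4}$. This costs $(1+\beta+o(1))\ell$ and fails with probability
$o(1)$. The encoder sees any failure. Only then, as in retransmission schemes such
as \cite{WMW}, it sends a flag of amplitude $4\sqrt\ell$ and repeats the code with
$t=4\sqrt\ell$. Each receiver uses the repetition if its flag output exceeds
$2\sqrt\ell$. The added expected energy is $o(\ell)$ and the remaining error
probability is $O(D^2)$, so the distortion is at most $D/4+o(D)$.
\end{remark}

\subsection{An Upper Bound on $E(D)$ via JSCC}

By Theorem~\ref{thm:gap}, separation loses little. We now show that it can lose a
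positive amount.

\begin{theorem}\label{thm:jscc}
Let $D_{\mathrm J}\triangleq(1-\rho)(2+\rho)/2$. If $(1+\rho_z)(1+\rho)>2$ and
$0<D<D_{\mathrm J}$, then $E(D)<\Eub(D)$. Thus SSCC is strictly suboptimal for
these parameters.
\end{theorem}

The scheme follows an uncoded transmission by a Wyner--Ziv description, as in
\cite{SVZ}, with two changes. First, the uncoded input is quadratic in $S_1+S_2$.
The weight that a receiver gives to its output then depends on the quantized value
$U$ of $S_1+S_2$, so the two estimates contain opposite multiples of $UN$. Second,
the encoder learns $N$ through feedback and biases its choice of $U$, so that
these terms carry information about $S_1-S_2$.

\begin{IEEEproof}
The first hypothesis says that $\beta(1+\rho)>1$, which gives
$1-\rho<\Dth<D_{\mathrm J}<1$. Let $v=\max\{D,\Dth\}$, so that
$1-\rho<v<D_{\mathrm J}$. By Lemma~\ref{lem:refine} it suffices to prove
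\begin{equation}\label{eq:goal}
E(v)<2\Rj(v).
\end{equation}

\emph{Step 1: The Gaussian test channel.} Put
\[
d=v-\frac{1-\rho}{2},\quad b=\frac{1-\rho}{2d},\quad
\tau=\frac{2d}{1+\rho},\quad\bar\tau=1-\tau .
\]
Then $0<\tau<1$ and $v=d(1+b)$. The condition $v<D_{\mathrm J}$ is equivalent to
$2d<1-\rho^2$, and hence to
\begin{equation}\label{eq:cond}
b(1+\bar\tau)>1 .
\end{equation}
Write the two sources as $\sqrt{(1+\rho)/2}\,S_+\pm\sqrt{(1-\rho)/2}\,S_-$, where
$S_+,S_-$ are independent standard normal variables. Throughout the proof, the
upper sign refers to $i=1$. With $V$ a further independent standard normal
variable, let
\[
U=\sqrt{\bar\tau}S_+-\sqrt\tau V,\qquad\Theta=\sqrt\tau S_++\sqrt{\bar\tau}V .
\]
Then $U,\Theta,S_-$ are independent standard normal variables, and
\begin{equation}\label{eq:inv}
S_+=\sqrt\tau\,\Theta+\sqrt{\bar\tau}\,U,\qquad
V=\sqrt{\bar\tau}\,\Theta-\sqrt\tau\,U .
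\end{equation}
We regard $V$ and $\Theta$ as functions of $(\Sv,U)$. We have
$I(\Sv;U)=\frac12\log(1/\tau)=\Rj(v)$, and
\[
S_i=\sqrt{\bar\tau(1+\rho)/2}\;U+\sqrt v\,B_i,\qquad
B_i=\frac{\Theta\pm\sqrt b\,S_-}{\sqrt{1+b}} .
\]

\emph{Step 2: A perturbation.} Let $f_0(\Sv)$, $f_+(\Sv,U)$ and $f_-(\Sv,U)$ be
bounded functions with
\begin{equation}\label{eq:center}
\E f_0=0,\qquad\E[f_+|\Sv]=\E[f_-|\Sv]=0 .
\end{equation}
Assume that $f_0,f_+$ are even in $S_-$ and $f_-$ is odd in $S_-$. Put
$F_i=f_0+f_+\pm f_-$ and
\[
\mu(U)=\E[F_i|U],\qquad\chi(U)=\E[B_iF_i|U].
\]
By the parity assumption, these bounded functions do not depend on $i$. Let
$\psi(z)=\eta\sin(z/\eta)$, where $\eta>0$ satisfies
$\eta(\sup|f_+|+\sup|f_-|)\le1/2$.

For small $\delta>0$, use the channel once per source pair, with
$X=\delta f_0(\Sv)$. Given $(\Sv,\bar Z,N)$, draw $U$ with density
$p(u|\Sv)(1+\xi)$, where $p(u|\Sv)$ is the test channel of Step~1 and
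\[
\xi=f_+(\Sv,u)\,\psi\Big(\frac{\delta\bar Z}{\beta}\Big)
+f_-(\Sv,u)\,\psi\Big(\frac{\delta N}{1-\beta}\Big).
\]
This is a density by \eqref{eq:center} and $|\xi|\le1/2$. Since $\psi$ is odd,
$(\Sv,U)$ keeps the law of Step~1. Given $(\Sv,U)$, the noise has density $1+\xi$
relative to its Gaussian law.

We expand the relevant quantities in $\delta$, using
\begin{equation}\label{eq:taylor}
\big|(1+w)\log(1+w)-w-w^2/2\big|\le|w|^3,\quad w\ge-1 .
\end{equation}
The variables $(\Sv,\Yv)$ and $(\Sv,\bar Z,N)$ determine each other. The chain
rule and \eqref{eq:taylor} with $w=\xi$ therefore give
\begin{multline}\label{eq:I1}
2I(U;\Sv,\Yv)=2\Rj(v)\\
+\delta^2\Big(\frac{\E f_+^2}{\beta}+\frac{\E f_-^2}{1-\beta}\Big)+O(\delta^3).
\end{multline}
Under the Gaussian law, $\E[\bar Z|Z_i]=\beta Z_i$ and
$\E[N|Z_i]=\pm(1-\beta)Z_i$. Also $\psi(z)=z+O(|z|^3)$. Hence, given $(\Sv,U)$,
the density of $Y_i=\delta f_0+Z_i$ relative to the standard normal law is
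\begin{equation}\label{eq:dens}
1+\delta F_i\,y+O(\delta^2e^{c|y|}),
\end{equation}
uniformly in $(\Sv,U)$, for some constant $c$. Averaging shows that the relative
density is $1+\delta\mu(U)y+O(\delta^2e^{c|y|})$ given $U$, and
$1+O(\delta^2e^{c|y|})$ unconditionally. The information $I(U;Y_i)$ is the
difference of the two corresponding divergences, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:I2}
2I(U;Y_i)=\delta^2\,\E\mu^2+O(\delta^3).
\end{equation}
Finally, consider the estimates
\[
\hat S_i=\sqrt{\bar\tau(1+\rho)/2}\;U+\delta\sqrt v\,\chi(U)Y_i .
\]
By \eqref{eq:dens}, $\E[B_i\chi Y_i]=\delta\E\chi^2+O(\delta^2)$ and
$\E[\chi^2Y_i^2]=\E\chi^2+O(\delta)$. The distortion at either receiver is thus
\begin{equation}\label{eq:vd}
v_\delta=v\big(1-\delta^2\E\chi^2\big)+O(\delta^3).
\end{equation}

\emph{Step 3: Coding.} By symmetry, $I(U;Y_1)=I(U;Y_2)$. Let
$R_\delta=I(U;\Sv,\Yv)-I(U;Y_1)$. After $m$ uncoded transmissions the encoder
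knows the i.i.d.\ sequence $(\Sv^m,\Yv^m)$, and it applies Wyner--Ziv coding
\cite{Wyner} as follows.

Draw $e^{m(I(U;\Sv,\Yv)+\epsilon)}$ codewords i.i.d.\ from the law of $U$, and
assign them independently to $e^{m(R_\delta+3\epsilon)}$ bins. By the covering
lemma, with probability $1-o(1)$ there is a codeword that, for both $i$, gives
empirical distortion at most $v_\delta+\epsilon$ and has information density at
least $m(I(U;Y_i)-\epsilon)$ with $Y_i^m$. The encoder selects the first such
codeword and sends its bin index as a common message, using Lemma~\ref{lem:code}.

The expected number of codewords that pass the information density test with
$Y_i^m$ is at most $e^{m(R_\delta+2\epsilon)}$. So the probability that one of
them, other than the selected one, lies in the announced bin is at most
$e^{-m\epsilon}$. Both receivers thus find the selected codeword with probability
$1-o(1)$. They project their estimates onto the ball of radius $2\sqrt m$, so that
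the failure events add only $o(1)$ to the distortion. By \eqref{eq:price},
\begin{equation}\label{eq:Evd}
E(v_\delta)\le\delta^2\E f_0^2+2R_\delta .
\end{equation}

Next, $E(\cdot)\le2\Rj(\cdot)$ by \eqref{eq:min}, and the derivative of $2\Rj$ at
$v$ is $-1/d=-(1+b)/v$. With \eqref{eq:vd}, this gives
\[
E(2v-v_\delta)\le2\Rj(v)-(1+b)\delta^2\E\chi^2+O(\delta^3).
\]
Average this with \eqref{eq:Evd}, and use \eqref{eq:I1}, \eqref{eq:I2} and the
convexity of $E(\cdot)$. We obtain
\begin{equation}\label{eq:gain}
E(v)\le2\Rj(v)-\tfrac12\Gamma\delta^2+O(\delta^3),
\end{equation}
where
\[
\Gamma=(1+b)\E\chi^2+\E\mu^2-\E f_0^2
-\frac{\E f_+^2}{\beta}-\frac{\E f_-^2}{1-\beta}.
\]

\emph{Step 4: Choice of the perturbation.} It remains to make $\Gamma$ positive.
The form $\Gamma$ is continuous in $(f_0,f_+,f_-)$ with respect to the $L^2$ norm.
Any $L^2$ triple that satisfies \eqref{eq:center} and the parity conditions is a
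limit of bounded triples that satisfy them: truncate symmetrically, then subtract
the mean or the conditional mean. We may therefore evaluate $\Gamma$ at
\begin{gather*}
f_0=-\frac{\sqrt{b\bar\tau}}{\tau}\,(S_+^2-1),\\
f_+=\beta\sqrt b\,(\Theta V-\sqrt{\bar\tau}),\qquad f_-=(1-\beta)VS_- ,
\end{gather*}
which satisfy these conditions. Their second moments are
\[
\E f_0^2=\frac{2b\bar\tau}{\tau^2},\quad
\E f_+^2=\beta^2b(1+\bar\tau),\quad\E f_-^2=(1-\beta)^2 .
\]
By \eqref{eq:inv}, $\mu(U)=-\sqrt{b\bar\tau}\,(\bar\tau/\tau)(U^2-1)$, so
$\E\mu^2=2b\bar\tau^3/\tau^2$. The only nonzero contributions to $\chi$ are
\begin{align*}
\E[\Theta f_0|U]&=-2\bar\tau\sqrt{b/\tau}\;U,\\
\E[\Theta f_+|U]&=-\beta\sqrt{b\tau}\;U,\\
\sqrt b\,\E[S_-f_-|U]&=-(1-\beta)\sqrt{b\tau}\;U .
\end{align*}
Their sum is $\sqrt{1+b}\,\chi(U)=-(1+\bar\tau)\sqrt{b/\tau}\,U$. Using
$1-\bar\tau^2=\tau(1+\bar\tau)$, we find
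\begin{align*}
\Gamma&=\frac{b(1+\bar\tau)^2}{\tau}-\frac{2b\bar\tau(1+\bar\tau)}{\tau}
-\beta b(1+\bar\tau)-(1-\beta)\\
&=(1-\beta)\big(b(1+\bar\tau)-1\big).
\end{align*}
This is positive by \eqref{eq:cond}. Fix a bounded triple with $\Gamma>0$. For
small $\delta$, \eqref{eq:gain} then gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}
The failure of separation is due to feedback. Without feedback, the two receivers
are statistically identical, so each can reconstruct both sources with distortion
$D$. The minimum energy is then $2\Rj(D)$, and SSCC attains it.
\end{remark}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the closed-form bounds at $D=0.01$. The outer columns
are the lower bound of \cite{MKDG16} and its best upper bound
(Remark~\ref{rem:old}). The first four rows use the correlation pairs plotted in
that paper. The gap shrinks most for strongly negative noise correlation, from
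$3.58$ to $0.05$ in the fourth row. Theorem~\ref{thm:jscc} applies to the second
and third rows, where $E(D)$ is strictly below $\Eub(D)$.

\begin{table}[t]
\centering
\caption{Bounds on $E(0.01)$ for $\sigma_s^2=\sigma_z^2=1$}
\label{tab}
\begin{tabular}{cc|cccc}
$\rho_s$ & $\rho_z$ & Lower \cite{MKDG16} & $\Elb$ & $\Eub$ &
Upper \cite{MKDG16}\\ \hline
$0.2$ & $0.5$  & $6.88$ & $8.03$ & $8.06$ & $9.17$\\
$0.9$ & $0.5$  & $5.66$ & $6.81$ & $6.96$ & $7.55$\\
$0.8$ & $0.9$  & $7.78$ & $8.01$ & $8.04$ & $8.19$\\
$0.8$ & $-0.9$ & $4.61$ & $4.78$ & $4.84$ & $8.19$\\
$0.5$ & $0$    & $4.61$ & $6.76$ & $6.88$ & $8.92$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For the symmetric GBCF, we have determined the EDT of a correlated Gaussian pair
to within $\sigma_z^2\log(4/3)$ and to within $0.82$~dB, and we have found the
minimum energy of SSCC exactly. The leading term of the EDT as $D\to0$ depends on
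the noise correlation but not on the source correlation. Separation is optimal for
independent sources, and strictly suboptimal in the region of
Theorem~\ref{thm:jscc}. We have not determined $E(D)$ exactly for $\rho_s\ne0$,
and our proof of Theorem~\ref{thm:jscc} does not quantify the gain. It also
remains open whether separation is optimal when the sources are weakly correlated
or when $\rho_z\le0$.

\end{document}
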